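# Experimentation Makes Social Learning Robust to Misperceived Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents with diverse tastes can infer quality from each other's choices if they know how tastes are distributed. In pure social learning, an arbitrarily small error about that distribution can make long-run choices independent of quality. This paper shows that private experimentation removes this fragility. Long-lived agents play a two-armed bandit and sample each other's actions. If they misperceive the distribution of tastes by at most $\eta$, the fraction who choose the wrong arm is at most a constant times $\eta$. The bound holds in every state, in every steady state, and for every discount factor and level of payoff noise, and its order is sharp. Society is protected by a minority who never settle on one arm.

**Keywords:** Two-armed bandit; Social learning; Misspecification; Robustness

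**JEL Codes:** C73, D82, D83

## 1 Introduction

To learn from what other people choose, one must know something about what they like. A crowded restaurant may be good, or it may serve a popular cuisine. Cunha and Monte [2023] show that diverse preferences eliminate the learning failures found by Rothschild [1974], Aoyagi [1998] and Camargo [2014]. In their model, each agent learns the quality of the arm on which she settles, and reads the quality of the other arm from its share of users. The second step relies on knowing the distribution of tastes.

There is a strong reason to think that this knowledge must be exact. Frick et al. [2020] show that social learning about a continuous state can collapse under arbitrarily small misperceptions. Agents who underestimate the taste for an option overestimate its quality. They choose it more often, and later observers compound the error. Experimentation looks like no remedy, because an agent who settles on one arm can explain the observed share by adjusting her belief about the other. Indeed, an arbitrarily small misperception supports a self-confirming outcome in which choices are unrelated to quality, although everybody receives unlimited payoff feedback.

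This paper asks whether society ends up at such an outcome. A continuum of Bayesian players face a two-armed bandit with continuous, possibly correlated, qualities. Each sees her own payoff and one other player's action per period. Players are slowly replaced by newcomers, and they may be wrong about how shares depend on quality.

The main result is that the collapse does not occur. With long lifetimes, a misperception of size $\eta$ leads at most a fraction $C\eta$ of players to choose the wrong arm. This covers equilibrium play under a wrong distribution of tastes, as well as players who disagree with each other. If players' predictions of the share are uniformly close to the full-information share, society also approaches this level of accuracy from every initial condition, including a complete herd on the wrong arm.

The argument has two parts. Suppose arm 2 has excess share $u$. First, players respond to this share by putting an excess of at most $u+O(\eta)$ on arm 2. This alone would let the error grow. Second, some players near the margin get an early sample that favors arm 1 and accumulate a long record with it. When the crowd later draws them to arm 2, they acquire a comparable record there. With both records they can compare the arms, and they return. These *anchors* spend at least half of their time on the right arm forever. Their mass is at least of order $u$, so they pull the share back unless $u=O(\eta)$.

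In Cunha and Monte [2023], social learning in a diverse population repairs a failure of experimentation. Here experimentation repairs a failure of social learning. Together, the two forces let a society benefit from diversity that its members understand only approximately.

### 1.1 Related Literature

The closest papers are Cunha and Monte [2023] and Frick et al. [2020]. The first has experimentation, finitely many states and correct perceptions. The second has misperceptions and a continuum of states, but no experimentation. Frick et al. also consider an extension with correctly specified agents, who tie shares to the truth. Here everybody may be wrong, and the anchors arise endogenously. Bohren and Hauser [2021] prove robustness to small misspecifications with finitely many states. With a continuum of states, shares in different states are not separated, so arbitrarily small errors can accumulate.

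The population model follows Fudenberg and Levine [1993] and Fudenberg and He [2018]. Fudenberg and He [2026] obtain uniformly vanishing regret as agents become patient. Here patience is fixed, and players may be myopic. Koh and Li [2026] study diverse, correctly specified agents who learn from disclosed signals about the arms.

The likelihood comparisons below descend from Berk [1966] and Esponda and Pouzo [2016]. Nyarko [1991] shows that a misspecified agent may cycle forever, and Esponda et al. [2021] analyze such agents through their action frequencies. The new point is that cycling by a minority stabilizes the population, with a force proportional to the population's error. Lemma 4, an auxiliary step, adapts no-trade reasoning (Milgrom and Stokey [1982], McKelvey and Page [1986]) and the eventual myopia argument of Rosenberg et al. [2009].

The results concern two arms, additive tastes and slow turnover. I do not prove the corresponding statement for a single generation of immortal players. Proposition 1 shows that turnover alone does not produce robustness.

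## 2 Model

There are two arms. The state is $\theta=(\theta_1,\theta_2)\in\Theta=J^2$, where $J$ is a compact interval of length $B\in(0,1]$. Write $\Delta=\Delta(\theta)=\theta_2-\theta_1$. Arm $k$ produces independent outcomes $Y$ with mean $\theta_k$.

There is a unit mass of players. A player knows her taste $\varepsilon\in\mathbb R$, and receives $Y$ from arm 1 and $Y-\varepsilon$ from arm 2. Arm 2 is therefore best for her when $\Delta>\varepsilon$. Three assumptions are maintained.

**(A1)** The distribution $F$ of tastes has a continuous, strictly positive density.

**(A2)** Outcomes come from a nondegenerate one-parameter natural exponential family, and $J$ lies in the interior of its set of means.

**(A3)** The prior $\pi$ on $\Theta$ has a density bounded above and away from zero.

Assumption A1 is the diversity condition. Assumption A2 includes Bernoulli outcomes, and normal outcomes with any known variance. Under full information, the share of arm 2 would be $G(\theta)=F(\Delta(\theta))$.

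At each age $t=0,1,\dots$, a player chooses an arm $a_t$, privately observes its outcome, and observes the current action of a randomly drawn player. She survives with probability $\gamma<1$. Otherwise she is replaced by a newcomer with no observations. Her discount factor is $\beta\in[0,1)$, so she discounts at the effective rate $\beta\gamma$.

A *theory* is a probability measure $\Pi$ on pairs $(\theta,q)\in\Theta\times[0,1]$, with marginal $\pi$ on $\Theta$. A player who holds it believes that, given $(\theta,q)$, the actions she observes are independent and equal to 2 with probability $q$. She follows any strategy that is optimal under her theory. Theories and strategies may vary measurably across players.

**Definition 1 (Accurate Theories).** *A theory is $(\eta,\alpha)$-accurate if $\Pi(|q-G(\theta)|>\eta)\le\alpha$.*

Let $\theta^*$ be the true state, and write $\Delta^*=\Delta(\theta^*)$ and $m^*=G(\theta^*)$.

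**Definition 2 (Steady State).** *A share $m$ is a steady state in $\theta^*$ if*
$$m=\mathbb E_{\theta^*,m}\sum_{t\ge0}(1-\gamma)\gamma^t\,\mathbf 1\{a_t=2\}.$$
*The expectation is over a random player whose outcomes are generated by $\theta^*$ and who samples from the share $m$. The mistake rate $R$ is the mass of players who are not choosing their best arm.*

The right side is continuous in $m$, so a steady state exists. Note that $|m-m^*|\le R$.

The leading example of a theory comes from equilibrium reasoning with a wrong distribution of tastes.

**Definition 3 (Equilibrium).** *Let $\hat F$ satisfy A1. An $\hat F$-equilibrium is a common theory $\Pi$ and strategies optimal under it for almost every taste, such that, for $\Pi$-almost every $(\theta,q)$, the share $q$ would be a steady state in $\theta$ if tastes were distributed according to $\hat F$.*

The actual population, whose tastes follow $F$, then plays these strategies.

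## 3 Results

The section begins with the failure to be ruled out. Three lemmas then lead to the main theorem. Proofs not given here are in the Appendix.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $F$, $J$, $\pi$, $\beta$ and the outcome family. Put $\eta_0=\frac12\min\{F(-1),1-F(1)\}$. For $0<\eta\le\eta_0$, let $\Pi^\eta$ be the theory
$$q=F(\Delta)+\eta\Delta.$$
It is $(\eta,0)$-accurate, and it slightly underestimates the dispersion of tastes.

**Proposition 1 (Collapse without continued feedback).** *Suppose players hold $\Pi^\eta$ and observe outcomes only in their first $N$ periods, where $N$ is any fixed number. In every state, all steady states converge to $F(0)$ as $\gamma\to1$.*

In the limit, players regard the arms as equally good and follow their tastes. This outcome remains self-confirming with unlimited feedback. If each user of arm $k$ is certain that the state is $(\theta_k^*,\theta_k^*)$, she predicts both her outcomes and the share $F(0)$ correctly, and her choice is optimal. Consistency of limit beliefs therefore cannot exclude the collapse. One must study how beliefs are formed.

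From now on players observe all their own outcomes. The first lemma handles the incentive to experiment. Like the next two, it has a mirror image with the arms exchanged.

**Lemma 1 (Small option value).** *A player chooses arm 1 if her posterior satisfies*
$$\mathbb E(\Delta-\varepsilon)^+<(1-\beta)\,\mathbb E(\varepsilon-\Delta)^+.$$

*Proof.* Measure normalized discounted losses relative to full information. Choosing arm 1 forever loses $\mathbb E(\Delta-\varepsilon)^+$. Any plan that starts with arm 2 loses at least $(1-\beta\gamma)\mathbb E(\varepsilon-\Delta)^+$. □

Statements about choices hold almost surely. They do so under the true law as well: when $\eta\le\eta_0$ and $\alpha<1$, the true law of each finite history is absolutely continuous with respect to the subjective one. In particular, players with $|\varepsilon|>B$ always choose their best arm, so steady states lie in $[2\eta_0,1-2\eta_0]$.

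Let $n_k(t)$ be the number of times a player has chosen arm $k$ before age $t$. If $n_2(t)\le\varphi t+T$ for all $t$, summation by parts gives
$$\sum_t w_t\mathbf 1\{a_t=2\}\le\varphi\sum_t w_t+Tw_0\tag{1}$$
for all nonincreasing summable weights $w_t\ge0$.

Consider first a player for whom both the truth and the observed share recommend arm 1. The inaccurate part of her theory may keep tempting her to try arm 2, but it can do so only rarely.

**Lemma 2 (No overshooting).** *There is a constant $C_1$ such that, for each $\eta\in(0,\eta_0]$, there are $\alpha>0$ and $T$ with the following properties in every state. Let $g\ge m^*$, and consider a player with $z:=F(\varepsilon)-g\ge C_1\eta$.*

*(a) Suppose her theory is $(\eta,\alpha)$-accurate and she samples from a constant share within $\eta/2$ of $g$. With probability at least $1-\eta$,*
$$n_2(t)\le\Big(\frac{C_1\eta}{2z}\Big)^2t+T\quad\text{for all }t.$$

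*(b) Suppose her theory is $(\eta,0)$-accurate, $t\ge T$, and the shares in her first $t$ periods average at most $g$. Then $\Pr(a_t=2)\le\eta$.*

Now consider a player for whom the share wrongly recommends arm 2. The following approximation explains the key lemma, although the proof does not use it. Suppose the share suggests a quality difference $\hat\Delta$, and she has spent fractions $f_1,f_2$ of her life on the two arms. Her estimate of the difference is roughly
$$\Delta^*+\frac{\hat\Delta-\Delta^*}{1+r f_1f_2},$$
where $r>0$ measures the precision of outcomes relative to observed actions. Experience has no effect when $f_1f_2=0$, which is why the collapse is self-confirming. But a player who starts mostly on arm 1 can move mostly to arm 2 only by passing through $f_1=f_2$. At that point her experience removes a fixed proportion of the error. If she is near the margin, she turns back.

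**Lemma 3 (Anchors).** *There are constants $\rho,p\in(0,1)$ such that, for each $\eta\in(0,\eta_0]$, there are $\alpha>0$ and $T$ with the following property in every state. Let $m\le1-\eta_0$ and $u:=m-m^*\ge\eta/\rho^3$. Consider a player with $m-\rho u\le F(\varepsilon)\le m$. Suppose that either*

1. *her theory is $(\eta,\alpha)$-accurate and she samples from the constant share $m$, or*
2. *her theory is $(\eta,0)$-accurate and she samples from a sequence of shares in $[\eta_0,m]$.*

*Then, with probability at least $p$, $n_2(t)\le t/2+T$ for all $t$.*

Neither $\rho$ nor $p$ shrinks with $u$. This is what makes the final bound linear.

**Theorem 1 (Robust Learning).** *There is a constant $C$ with the following property. For each $\eta>0$ there are $\alpha>0$ and $\bar\gamma<1$ such that, if all theories are $(\eta,\alpha)$-accurate and $\gamma\ge\bar\gamma$, then*
$$R\le C\eta$$
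*in every state and every steady state.*

*Proof.* Since $R\le1$, it suffices to treat small $\eta$. Take $\alpha$ and $T$ that work in Lemmas 2 and 3, and take $(1-\gamma)T\le\eta$.

Let $m$ be a steady state with $u=m-m^*\ge\eta/\rho^3$. The rank $F(\varepsilon)$ is uniformly distributed. Apply Lemma 3 to ranks in $[m-\rho u,m]$, and Lemma 2(a), with $g=m$, to ranks above $m+C_1\eta$. By (1),
$$m\le(m-\rho u)+\rho u\Big(1-\frac p2\Big)+C_1\eta+\int_{C_1\eta}^\infty\Big(\frac{C_1\eta}{2z}\Big)^2dz+2\eta.$$
Hence $\rho pu/2\le(5C_1/4+2)\eta$. Together with the mirror argument, this gives $|m-m^*|\le C'\eta$ in every steady state, for a constant $C'\ge1$.

Now apply Lemma 2(a) with $g=m^*$ and with $\eta'=2C'\eta$ in place of $\eta$, reducing $\alpha$ and raising $\bar\gamma$ accordingly. The mass of players who have $\varepsilon>\Delta^*$ and choose arm 2 is at most $(5C_1/4+2)\eta'$. The opposite mistake is bounded in the same way. □

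An equilibrium theory need not be close to the full-information prediction in every state. The allowance $\alpha$ accommodates this.

**Lemma 4 (Equilibrium theories).** *An $\hat F$-equilibrium exists for every $\gamma$. For each $\zeta>0$, if $\gamma$ is close enough to one, every $\hat F$-equilibrium satisfies $\Pi(|q-\hat F(\Delta)|>\zeta)\le\zeta$.*

Applying Theorem 1 with any $\eta>\sup_x|\hat F(x)-F(x)|$ gives the following.

**Corollary 1 (Misperceived Diversity).** *Let $\bar R(\gamma)$ be the supremum of the actual mistake rate over $\hat F$-equilibria, true states and steady states. Then*
$$\limsup_{\gamma\to1}\bar R(\gamma)\le C\sup_x|\hat F(x)-F(x)|.$$

The economy need not start in a steady state. Let the players alive at date 0 behave arbitrarily, and let all later entrants optimize under their theories. Write $m_\tau$ and $R_\tau$ for the share and the mistake rate at date $\tau$.

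**Theorem 2 (Recovery).** *There is a constant $C$ with the following property. For each $\eta>0$ there is $\bar\gamma<1$ such that, if all entrants hold $(\eta,0)$-accurate theories and $\gamma\ge\bar\gamma$, then*
$$\limsup_{\tau\to\infty}R_\tau\le C\eta$$
*in every state and from every initial condition.*

Both theorems apply to the theory $\Pi^\eta$ of Proposition 1. The same theory shows that the linear order is sharp. It also shows that settling on one arm, a central step in Cunha and Monte [2023], fails under misperception.

**Proposition 2 (Sharpness and perpetual switching).** *Let $\theta^*$ be interior, with $\Delta^*>0$, and let players hold $\Pi^\eta$ with $\eta$ small enough. There is $\varphi>0$ such that, for all $\gamma$ close enough to one, every steady state has the following properties.*

*(a) $R\ge c\,\Delta^*\eta$.*

*(b) A mass of at least $\varphi$ of players have spent at least a fraction $\varphi$ of their lives on each arm.*

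## Appendix A Proofs

### A.1 A likelihood comparison

Consider a player of age $t\ge1$. Let $f_k=n_k(t)/t$, and let $s$ be the fraction of her observed actions that equal 2. Let $W_k$ be the sum of $Y-\theta_k^*$ over her outcomes from arm $k$.

Let $V(x)$ and $\psi(x)$ be the variance and the natural parameter at mean $x$. By A2, $V$ is bounded above and away from zero on $J$, and $\psi'=1/V$. Her posterior is proportional to $e^{-t\Lambda}d\Pi$, where
$$\Lambda(\theta,q)=\sum_kf_kK_k(\theta_k)-\sum_k\frac{W_k}{t}\big(\psi(\theta_k)-\psi(\theta_k^*)\big)+D(s\|q).$$
Here $K_k$ and $D$ are the Kullback–Leibler divergences
$$K_k(x)=\int_{\theta_k^*}^x\frac{v-\theta_k^*}{V(v)}\,dv,\qquad D(s\|q)=\int_s^q\frac{v-s}{v(1-v)}\,dv.$$

We use one probability bound. If $S_n$ is a sum of independent centered variables with variances at most $v$, Kolmogorov's inequality on the blocks $[2^jT,2^{j+1}T]$ gives
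$$\Pr\Big(\max_{n\le t}|S_n|>\omega t\text{ for some }t\ge T\Big)\le\frac{4v}{\omega^2T}.\tag{2}$$
Draw each arm's sequence of outcomes in advance. Then (2) controls $W_k$ under every strategy.

**Lemma 5 (Comparison).** *There are constants $c,C$ with the following property. Consider a player of age $t\ge1$ with an $(\eta,\alpha)$-accurate theory, where $\eta\le\eta_0$. Let $m^*\le g<F(\varepsilon)$ and $0<\omega\le1$, and set*
$$z=F(\varepsilon)-g,\qquad b=\frac{z}{F(\varepsilon)-m^*}.$$
*Suppose $|W_1|,|W_2|\le\omega t$, $\alpha\le c\omega^2$ and $z\ge C(\eta+\omega)$. Writing $y=\theta-\theta^*$, define*
$$\Gamma_1=cb\min(f_1,f_2)|y|^2-C\omega|y|-C(|s-g|+\eta+\omega)^2,$$
$$\Gamma_2=cb^2|y|^2-C\omega|y|.$$
*She chooses arm 1 if either*
$$\int_{\Delta>\varepsilon}|y|e^{-t\Gamma_1}d\pi\le c\omega^3,\tag{3}$$
*or*
$$s\le g+\eta\quad\text{and}\quad\int_{\Delta>\varepsilon}|y|e^{-t\Gamma_2}d\pi+\alpha e^{Ct}\le c\omega^3.\tag{4}$$

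*Proof.* If $\Delta\le\varepsilon$ throughout $\Theta$, Lemma 1 applies directly. Otherwise $\varepsilon\in(\Delta^*,1)$. By A1, $F$ is bi-Lipschitz on $[-1,1]$. Hence
$$|y|\ge c(F(\varepsilon)-m^*)=cz/b\qquad\text{whenever }\Delta(\theta)>\varepsilon.\tag{5}$$

*Step 1: a competing explanation.* Fix $\theta$ with $\Delta(\theta)>\varepsilon$. Choose $\lambda\in[0,1)$ so that $\theta'=\theta^*+\lambda y$ has $G(\theta')=g$. Put $d=G(\theta)-g\ge z$. Since $d/(G(\theta)-m^*)\ge b$,
$$1-\lambda\ge cb,\qquad d\ge cb\,(y_2-y_1)>0.\tag{6}$$

Call a pair *regular* if its share is within $\eta$ of $G$ at its state. Let $N$ be the set of regular pairs $(\theta'',q'')$ with $|\theta''-\theta'|\le\omega$. By A3 and the bound on $\alpha$, $\Pi(N)\ge c\omega^2$. On $N$,
$$|q''-g|\le h:=\eta+C\omega,\qquad q''\in[\eta_0,1-\eta_0],\qquad\varepsilon-\Delta(\theta'')\ge\omega.$$
The last inequality uses the lower bound on $z$.

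*Step 2: outcomes.* The formula for $K_k$ gives
$$K_k(\theta_k)-K_k(\theta_k')\ge c(1-\lambda^2)y_k^2\ge cb\,y_k^2.$$
By (5), $\omega\le C|y|$. Replacing $\theta'$ by $\theta''$ therefore changes $K_k$ by at most $C\omega|y|$. The terms in $W_k$ differ between $\theta$ and $\theta''$ by at most $C\omega|y|$. Thus the outcome terms contribute at least
$$cb\sum_kf_ky_k^2-C\omega|y|\tag{7}$$
to $\Lambda(\theta,q)-\Lambda(\theta'',q'')$.

*Step 3: observed actions.* We have $D(s\|q)\ge0$ and $D(s\|q'')\le C(s-q'')^2$. With (7), this gives
$$\Lambda(\theta,q)-\sup_N\Lambda\ge\Gamma_1\ge-C\qquad\text{for every }q.$$

Suppose now that $(\theta,q)$ is regular and $s\le g+\eta$. Then $q\ge g+d-h$. Splitting the integral at $g+h$,
$$D(s\|q)-D(s\|q'')=\int_{q''}^q\frac{v-s}{v(1-v)}\,dv\ge2(d-2h)^2-Ch^2\ge d^2,$$
where the last step again uses the lower bound on $z$. Some arm $k$ has $f_k\ge1/2$, and $y_k^2+(y_2-y_1)^2\ge|y|^2/3$. So (6) and (7) give $\Lambda(\theta,q)-\sup_N\Lambda\ge\Gamma_2$.

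*Step 4: the decision.* Let $Z=\int(\varepsilon-\Delta)^+e^{-t\Lambda}d\Pi$. By Step 1, $Z\ge c\omega^3e^{-t\sup_N\Lambda}$. Hence
$$e^{-t\Lambda(\theta,q)}\le C\omega^{-3}Ze^{-t\Gamma},$$
where $\Gamma$ is any applicable lower bound from Step 3. Multiply by $\Delta-\varepsilon\le2|y|$ and integrate over $\{\Delta>\varepsilon\}$. Under (3), use $\Gamma_1$ for all pairs. Under (4), use $\Gamma_2$ for regular pairs and $-C$ for the others. If the constant on the right of (3) and (4) is small enough,
$$\int(\Delta-\varepsilon)^+e^{-t\Lambda}d\Pi<(1-\beta)Z,$$
and Lemma 1 applies. □

### A.2 Proof of Lemma 2

*Proof.* Use Lemma 5 with $\omega=\eta^2$, and put $\varphi=(C_1\eta/2z)^2$. Take $C_1\ge2$, so that $\eta^2\le\varphi\le1/4$.

On $\{\Delta>\varepsilon\}$, (5) gives $b|y|^2\ge b^2|y|^2\ge cz^2$. Also $|y|\le2$. If $C_1$ is large enough, the condition on $z$ in Lemma 5 holds, and on this set:

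- $\Gamma_2\ge\eta^2$;
- $\Gamma_1\ge\eta^2$ whenever $|s-g|\le\eta$ and $\min(f_1,f_2)\ge\varphi$.

Let $E$ be the event that, at every age $t\ge T_0$, both $|W_k|\le\eta^2t$ and $s$ is within $\eta/2$ of its expectation. By (2), we can choose $T_0\ge4$, depending only on $\eta$, so that $\Pr(E)\ge1-\eta$. Enlarge $T_0$ so that $2e^{-T_0\eta^2}$ is at most half the right side of (3). Set $T=\lceil T_0/\eta^2\rceil$.

Part (b) follows from (4) with $\alpha=0$.

For part (a), choose $\alpha$ so small that Lemma 5 applies and $\alpha e^{CT}$ is at most half the right side of (4). On $E$, condition (4) makes the player choose arm 1 at all ages in $[T_0,T)$. Hence $n_2(T)\le T_0\le\varphi T$.

We show by induction that $n_2(t)\le\varphi t+1$ for $t\ge T$. If $n_2(t)<\varphi t$, either choice preserves the bound. Otherwise $\varphi\le f_2\le\varphi+1/t\le1/2$, so (3) holds and she chooses arm 1. Therefore $n_2(t)\le\varphi t+T$ at all ages. □

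### A.3 Proof of Lemma 3

*Proof.* Use Lemma 5 with $g=m-2\rho u$ and $\omega=\rho^3u\ge\eta$, where $\rho\le\eta_0/6$ is a small constant. Then $z\ge\rho u$ and $b\ge\rho$. By (5), $|y|\ge cu$ on $\{\Delta>\varepsilon\}$. On this set,
$$\Gamma_2\ge(c\rho^2-C\rho^3)|y|^2.$$
If $f_1=f_2$ and $|s-m|\le7\rho u$, then also
$$\Gamma_1\ge(c\rho-C\rho^2)|y|^2.$$
These constants do not depend on $\rho$. Fix $\rho$ so small that both bounds are at least $\rho^3|y|^2$ and the condition on $z$ in Lemma 5 holds.

By A3,
$$\int|y|e^{-t\rho^3|y|^2}d\pi\le C(\rho^3t)^{-3/2}.$$
Set $t_0=\lceil L/u^2\rceil$. If the constant $L$ is large enough, this integral is at most half the right side of (3) for all $t\ge t_0$. Since $u\ge\omega\ge\eta$, we can choose $\alpha$, depending only on $\eta$, so that Lemma 5 applies and $\alpha e^{2Ct_0}$ is at most the other half.

*A favorable start.* Let $M_t$ be the number of 2s among the player's first $t$ observed actions, minus its expectation. Define the events
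$$E_1=\{-6\rho u\le M_{t_0}/t_0\le-5\rho u\},$$
$$E_2=\Big\{|M_t-M_{t_0}|\le\tfrac12\rho ut\ \text{ and }\ \max_{k,\,n\le t}|W_k(n)|\le\omega t\ \text{ for all }t\ge t_0\Big\}.$$
Here $W_k(n)$ is the centered sum of the first $n$ pre-drawn outcomes of arm $k$. The two events are independent. By (2), $\Pr(E_2)\ge1/2$ if $L$ is large enough.

To bound $\Pr(E_1)$, let $P'$ lower the probability of a 2 in each of the first $t_0$ observations by $5.5\rho u$. Chebyshev's inequality gives $P'(E_1)\ge1-1/(\rho^2L)\ge1/2$. The true shares lie in $[\eta_0,1-\eta_0]$, so
$$\mathbb E\big[(dP'/dP)^2\big]\le(1+Cu^2)^{t_0}\le e^{C(L+1)}.$$
By Cauchy–Schwarz, $\Pr(E_1)\ge\frac14e^{-C(L+1)}$. Thus
$$\Pr(E_1\cap E_2)\ge p:=\tfrac18e^{-C(L+1)}.$$

*The barrier.* Work on $E_1\cap E_2$. At ages $t_0\le t<2t_0$,
$$s\le m+M_t/t\le m-2\rho u=g.$$
By (4), the player chooses arm 1 at all these ages. So $n_1(2t_0)\ge n_2(2t_0)$.

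Consider any age $t\ge2t_0$ with $n_1(t)=n_2(t)$. In case 1, $|s-m|\le7\rho u$, so (3) holds. In case 2, either $s\le g$ and (4) holds with $\alpha=0$, or $g<s\le m+7\rho u$ and (3) holds. In all cases she chooses arm 1.

Hence $n_2(t)\le n_1(t)$ for all $t\ge2t_0$. The lemma follows with $T=\lceil L/\eta^2\rceil$. □

### A.4 Proof of Lemma 4

*Proof. Existence.* Assign players with $|\varepsilon|>1$ their dominant arm. Represent the remaining strategies by realization plans. A plan $x$ gives, for each taste, history and next action, the product of the probabilities of the player's own actions. Plans form a convex, weak* compact subset of a countable product of $L^\infty$ spaces.

The likelihood of histories of a given length is $L^1$-continuous in $(\theta,q)$. Hence the share $S(x,\theta,q)$ generated under $\hat F$ is jointly continuous. For the same reason, the discounted payoff averaged over tastes is jointly continuous in $(x,\Pi)$, with the weak topology on theories. It is also affine in $x$.

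Map each theory to its optimal plans. Map each plan $x$ to the theories satisfying $\int|S(x,\theta,q)-q|\,d\Pi=0$. The latter set is nonempty, because the smallest solution $q$ of $S(x,\theta,q)=q$ is lower semicontinuous in $\theta$. Both correspondences have nonempty convex values and closed graphs. The Kakutani–Fan–Glicksberg theorem gives an equilibrium.

*Myopic losses.* Fix a taste, and take expectations under the equilibrium theory. Let $\delta=\beta\gamma$. Let $U_t$ be the expected payoff at age $t$, and $v_t$ the expected normalized continuation value. Let $\ell_t$ be the expected shortfall of the chosen arm from the myopically best arm.

The player could use the myopically best arm forever, so $v_t\ge U_t+\ell_t$. Since $v_t=(1-\delta)U_t+\delta v_{t+1}$,
$$(1-\delta)\ell_t\le\delta(v_{t+1}-v_t).$$
For $|\varepsilon|\le1$, summing gives $\sum_t\ell_t\le2\beta/(1-\beta)$. For other tastes, $\ell_t=0$. The expected myopic loss at a random age is therefore at most $C(1-\gamma)$.

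*The limit.* Take any sequence of equilibria with $\gamma\to1$. Independently draw $(\theta,q)$ from the theory, $\varepsilon$ from $\hat F$, and an age from the population. Let $a$ be that player's action. Pass to a subsequence along which the law of $(\theta,q,\varepsilon,a)$ converges weakly. In the limit, $\varepsilon$ is independent of $(\theta,q)$, and $\Pr(a=2\mid\theta,q)=q$.

Along the sequence, $s-q\to0$ in probability. The player's average past outcome on arm $a$, minus $\theta_a$, also tends to zero in probability. To see this, note that there are at most $2N$ ages at which she chooses an arm used fewer than $N$ times, and apply (2).

Let $\phi\ge0$ be continuous with compact support, and consider
$$\mathbb E\big[\phi(\varepsilon,a,q,\theta_a)(\Delta-\varepsilon)(\mathbf 1\{a=2\}-\mathbf 1\{a=1\})\big].$$
Replacing $(q,\theta_a)$ inside $\phi$ by these two observed statistics changes the expectation by $o(1)$. After the replacement, the bound on myopic losses makes it at least $-C\|\phi\|_\infty(1-\gamma)$. So, in the limit,
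$$\mathbb E[\Delta\mid\varepsilon,a,q,\theta_a]\ \begin{cases}\ge\varepsilon&\text{if }a=2,\\ \le\varepsilon&\text{if }a=1.\end{cases}\tag{8}$$

*Identification.* Under the limit law, let $\mu=\mathbb E[\Delta\mid q]$ and $\chi=\mathbf 1\{a=2\}-\mathbf 1\{\varepsilon<\mu\}$. Then
$$\mathbb E[(\Delta-\mu)\chi]=\mathbb E[(\Delta-\mu)(q-\hat F(\mu))]=0.$$
By (8), $\chi=0$ when $|\varepsilon|>1$, and $\mathbb E[(\Delta-\varepsilon)\chi]\ge0$. Thus $\mathbb E[(\mu-\varepsilon)\chi]\ge0$. But $(\mu-\varepsilon)\chi=-|\mu-\varepsilon||\chi|$, so $\chi=0$ almost surely. In particular, $q=\hat F(\mu)$.

Now (8) and independence give $\mathbb E[\Delta\mid q,\theta_1]\le\varepsilon$ on $\{\varepsilon>\mu\}$. Since $\varepsilon$ has full support, $\mathbb E[\Delta\mid q,\theta_1]\le\mu$. The two sides have the same mean, so they are equal. Symmetrically, $\mathbb E[\Delta\mid q,\theta_2]=\mu$.

Therefore $\Delta-\mu$ is orthogonal to $\theta_1$, $\theta_2$ and $\mu$, and hence to itself. So $q=\hat F(\Delta)$ almost surely under every limit law. The portmanteau theorem completes the proof. □

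### A.5 Proof of Theorem 2

*Proof.* Assume $\eta\le\eta_0$. Take $T$ from Lemmas 2 and 3, and put $N_0=\lceil2/(1-\gamma)\rceil$. Take $\gamma$ so close to one that $(1-\gamma)T\le\eta$ and $\gamma^{N_0}\ge e^{-3}$. Then $N_0\ge T$.

Let $m=\limsup_\tau m_\tau+\eta$ and $u=m-m^*$. Entrants with a dominant arm choose it. Hence $m\le1-\eta_0$, and $m_\tau\in[\eta_0,m]$ at all late dates. Suppose $u\ge C_2\eta$, where $C_2$ is a large constant.

Let $x_t$ be the fraction of a given late cohort that chooses arm 2 at age $t$. If $t\ge T$ and the shares in its first $t$ periods average at most some $g\ge m^*$, Lemma 2(b) gives
$$x_t\le g+C\eta.\tag{9}$$
This always applies with $g=m$.

Next apply Lemma 3 to ranks in $[m-\rho u,m]$, and Lemma 2(b) to ranks above $m+C_1\eta$. Put $\kappa=\rho p/4$. By (1), if $C_2$ is large enough, all nonincreasing summable weights satisfy
$$\sum_tw_tx_t\le(m-\kappa u)\sum_tw_t+Tw_0.\tag{10}$$

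Consider a late window of $N\ge N_0$ consecutive dates. Players born before it account for at most $1/(1-\gamma)\le N/2$ of the total mass $N$ in the window. Bound their choices by (9) with $g=m$. At each date, this leaves out a mass of at most $\eta$ who are younger than $T$, and a mass of at most $\eta$ who were born too early for (9) to apply.

For each cohort born inside the window, use (10) with the weights $(1-\gamma)\gamma^t$, truncated at the end of the window. The average share in the window is then at most
$$m-\kappa u/2+C\eta\le m-\kappa u/4.$$

So (9) holds with $g=m-\kappa u/4$ for all sufficiently late cohorts, at all ages $t\ge N_0$. The mass of these players tends to $\gamma^{N_0}\ge e^{-3}$. Using $g=m$ for the other players of age at least $T$,
$$m-\eta=\limsup_\tau m_\tau\le m+C\eta-e^{-3}\kappa u/4.$$
This is impossible if $C_2$ is large enough.

With the mirror argument, $|m_\tau-m^*|\le C_2\eta$ at all late dates. Lemma 2(b) with $g=m^*+C_2\eta$, and its mirror image, now give $\limsup_\tau R_\tau\le C\eta$. □

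### A.6 Proofs of Propositions 1 and 2

Write $H(x)=F(x)+\eta x$ on $[-B,B]$. It suffices to consider sequences of steady states with $\gamma\to1$ that converge to some $m$. Since $m\in[F(-B),F(B)]$, there is a unique $x\in[-B,B]$ with $H(x)=m$. For a randomly drawn player, $t\to\infty$, $s\to m$ and $W_k/t\to0$ in probability.

*Proof of Proposition 1.* The likelihood ratios generated by $N$ outcomes are bounded in probability, uniformly over pairs of states. The remaining factor in the likelihood is $e^{-tD(s\|H(\Delta))}$. By A3, the posterior of $\Delta$ therefore concentrates at $x$.

By Lemma 1, all but a vanishing mass of players choose arm 2 exactly when $\varepsilon<x$. Hence $F(x)=m=F(x)+\eta x$, and $x=0$. □

*Proof of Proposition 2.* Write $\Lambda(\theta)$ for $\Lambda(\theta,H(\Delta(\theta)))$. This function is Lipschitz, uniformly over histories with $|W_k|\le t$. By A3 and Lemma 1, we therefore have the following rule. Suppose a state $\theta'$ has $\Delta(\theta')<\varepsilon$, and $\Lambda$ exceeds $\Lambda(\theta')$ by a fixed margin throughout $\{\Delta>\varepsilon\}$. Then a sufficiently old player chooses arm 1.

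(a) Let $h=\eta\Delta^*$. If $m>m^*+h/2$, then $R\ge h/2$ along the tail of the sequence. Suppose instead that $m\le m^*+h/2$.

Let $\kappa$ be a small constant, and obtain $\theta'$ by lowering $\theta_2^*$ by $2\kappa h$. Then $H(\Delta(\theta'))\ge m^*+3h/4$. Consider tastes $\varepsilon\in(\Delta^*-\kappa h,\Delta^*)$. On $\{\Delta>\varepsilon\}$,
$$D(m\|H(\Delta))-D(m\|H(\Delta(\theta')))\ge c\kappa h^2.$$
The terms $K_k$ are nonnegative everywhere and at most $C\kappa^2h^2$ at $\theta'$. For small $\kappa$, the rule shows that these players choose arm 1 with probability tending to one. That is their wrong arm, and their mass is at least $c\kappa h$.

(b) Theorem 1 gives $|x-\Delta^*|\le C\eta$. For small $\eta$, therefore, $x\ge\Delta^*/2$ and $\theta'=(\theta_2^*-x,\theta_2^*)\in\Theta$. In particular, $m\ge F(x)+h/2$. Choose $\zeta=ch$ so that $F(x+\zeta)\le F(x)+h/8$. In the limit, a mass of at least $3h/8$ of players have $\varepsilon>x+\zeta$ and choose arm 2.

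We have $\Lambda(\theta')\le Cf_1+o(1)$, whereas $\Lambda\ge c\zeta^2-o(1)$ on $\{\Delta>x+\zeta\}$. Fix $\varphi\le h/8$ small enough relative to $\zeta^2$. By the rule, only a vanishing mass of these players have $f_1<\varphi$.

Finally, among her first $t$ ages, a player can choose arm 2 while $f_2<\varphi$ at most $\varphi t+1$ times. By (1), players doing so have mass at most $\varphi+o(1)$. This leaves a mass of at least $h/4-o(1)>\varphi$ with $\min(f_1,f_2)\ge\varphi$. □
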